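# Definitive Answers to Time-Invariant Temporal Datalog Queries Are Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Datalog is PSPACE-complete in data complexity, and tractable stream reasoning is usually obtained by forbidding recursion or propagation into the past. We study *time-invariant* queries, whose rules may be arbitrarily recursive but mention no explicit time points. The query is fixed and timestamps are coded in unary.

We show that the answers which some continuation of the stream can still produce are computable in polynomial time. Hence so are the answers at any time point that is definitive, meaning that no future input can change them. It follows that a valid delay or a valid window suffices for tractability. A query with both is equivalent to a plain Datalog query over its window.

Our main result is an online algorithm that outputs each time point as soon as it is definitive. It processes $T$ time points over $n$ objects in total time $\mathrm{poly}(n)\,T\log T$ whenever a polynomially long pause in the stream makes all earlier time points definitive. This includes every query with a valid delay. The remaining queries need only an additive term $2^{\mathrm{poly}(n)}$, which cannot always be made polynomial unless P = PSPACE. Finally, some query with delay zero requires memory linear in $T$ and, under the Strong Exponential Time Hypothesis, nearly linear worst-case time per step.

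## 1 Introduction

Plant supervision, network monitoring and compliance checking all require a query to be answered while its input is still arriving. Temporal Datalog (Chomicki and Imieliński 1988) is the basic rule language for such queries. Its rules can pass information recursively in both directions of time.

**Example 1.** A production run is observed by data loggers, which lose their recordings when switched off. The stream reports the start of the run ($\mathit{Start}$), which loggers are powered ($\mathit{On}$), which of them recorded the current moment ($\mathit{Saw}$), and when an audit collects the recordings ($\mathit{Ask}$).

$$
\begin{aligned}
\mathit{Ask}(t)\land \mathit{On}(x,t)&\to \mathit{Stays}(x,t-1) &&(1)\\
\mathit{Stays}(x,t)\land \mathit{On}(x,t)&\to \mathit{Stays}(x,t-1) &&(2)\\
\mathit{Start}(t)&\to \mathit{Ok}(t) &&(3)\\
\mathit{Ok}(t)\land \mathit{Saw}(x,t)\land \mathit{Stays}(x,t)&\to \mathit{Ok}(t+1) &&(4)\\
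\mathit{Ask}(t)\land \mathit{Ok}(t)&\to \mathit{Pass}(t) &&(5)
\end{aligned}
$$

Rules (1) and (2) work backwards to find the loggers that stayed on until an audit. Rules (3) and (4) work forwards to check that every moment has a surviving recording. Rule (5) reports the outcome.

Ronca et al. (2018a) laid the foundations for answering such queries over streams. They call a time point *definitive* once no future input can change its answers. They also introduce two guarantees that are independent of the data: a *valid delay* bounds the wait for a time point to become definitive, and a *valid window* bounds the age of the facts that matter. They prove that recognising definitive time points is PSPACE-complete in data complexity, and they obtain tractability for nonrecursive queries. Several later algorithms admit recursion but forbid propagation into the past (Ronca et al. 2018b; Wałęga et al. 2023; Mantenoglou 2026). Example 1 meets neither restriction.

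This leaves a basic question open. If the answers to a query are *determined* soon after the data arrives, can they also be *computed* quickly? We prove that they can, in an amortised sense and for any form of recursion, provided that the rules mention no explicit time points. For a fixed query of this kind, with timestamps in unary, our results are as follows.

- **Possible answers (Section 4.1).** The answers that remain possible given the data received so far are computable in polynomial time. At a definitive time point these are the actual answers. Thus only recognising that an output is due can be hard.
- **Delay and window (Section 4.2).** A valid delay or a valid window puts both query evaluation and the definitive time point problem in P. With both guarantees, the query is equivalent to a nontemporal Datalog query over the window.
- **Earliest output (Section 4.3).** Call a query *prompt* if a polynomially long pause in the stream makes all earlier time points definitive. Every prompt query can be answered with the least possible latency in total time $\mathrm{poly}(n)\,T\log T$, for $T$ time points and $n$ objects. For the other queries the same bound holds with an additive term $2^{\mathrm{poly}(n)}$.
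- **Lower bounds (Section 4.4).** Example 1 has delay zero, yet needs $\Omega(T)$ bits of memory on $O(\log T)$ objects. Under the Strong Exponential Time Hypothesis (SETH), it also shows that our amortised bound cannot be made a worst-case bound per step.

The reason for tractability is the following. The usual hardness proof treats the empty timeline as a work area in which one computation runs undisturbed. A stream reasoner must allow for arbitrary future facts. If the future contains *all* facts, we show that the least model becomes constant, in both directions, within polynomial distance of the data.

Maintaining that model takes more work. Each step replaces assumed facts by real ones, and these deletions can invalidate derivations that reach arbitrarily far back. We keep small summaries of the past at logarithmically many time points and show that they seldom need repair.

All proofs are in the appendix.

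## 2 Preliminaries

**Syntax.** We use the language of Ronca et al. (2018a). Constants are *objects* or integer *time points*. A predicate is *rigid* if all its arguments are objects, and *temporal* if it has one further, final argument for time. Predicates are extensional (EDB) or intensional (IDB). Rules are negation-free Horn rules in which every head variable occurs in the body, and a rule with a nonempty body has an IDB head. A *query* $Q$ consists of a finite set of rules $\Pi_Q$ and a temporal IDB output predicate $P_Q$. A *dataset* is a finite set of EDB facts.

A query is *time-invariant* if every time argument in its rules has the form $t+k$, with $t$ a variable and $k$ an integer. **All queries are time-invariant unless stated otherwise.** Rules may mention objects, have rigid heads, and contain several time variables. Outside rules, $t$ denotes an integer.

**Semantics.** Entailment is first-order entailment with time ranging over $\mathbb Z$. Equivalently, a fact is entailed if it has a finite derivation. We write $Q(D,\tau)$ for the set of object tuples $\mathbf a$ such that $\Pi_Q\cup D\models P_Q(\mathbf a,\tau)$. Entailment is monotone in $D$. By time-invariance, shifting all timestamps in $D$ shifts the answers by the same amount.

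**Complexity.** The query is fixed, numbers are coded in unary, and datasets use only predicates of the query. The notation $\mathrm{poly}(n)$ stands for a polynomial depending on the query. Algorithms are deterministic and run on a RAM in which an object, time point or address occupies one word.

A *Horn program* is a possibly infinite set $H$ of propositional definite clauses, and $\mathrm{lm}(H)$ is its least model. For finite $H$, forward chaining computes $\mathrm{lm}(H)$ in linear time (Dowling and Gallier 1984). Forward chaining can be resumed when clauses are added, and the total time is then linear in the size of the final program.

## 3 Stream Reasoning Problems

The first two definitions are from Ronca et al. (2018a).

**Definition 1.** A *$t$-history* is a dataset with no temporal fact after $t$. A *$t$-update* is a dataset containing only temporal facts after $t$. For a $t$-history $D$, a time point $\tau\le t$ is *definitive* for $(D,t)$ if $Q(D\cup U,\tau)=Q(D,\tau)$ for all $t$-updates $U$. The problem DTP is to decide this, given $D$, $t$ and $\tau$.

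**Definition 2.** Let $d,s\ge0$. Then $d$ is a *valid delay* if $t-d$ is definitive for $(D,t)$ for all $t$ and all $t$-histories $D$. Furthermore, $s$ is a *valid window* for $d$ if
$$Q(D\cup U,\tau)=Q(D[t-s]\cup U,\tau)$$
for all $t$, all $\tau>t-d$, all $t$-histories $D$ and all $t$-updates $U$. Here $D[t-s]$ keeps the rigid facts of $D$ and its temporal facts after $t-s$.

A *domain* for $D$ is a finite set $\Omega$ containing the objects of $\Pi_Q\cup D$ and at least one further object. We write $n=|\Omega|$, and by default we take a smallest domain.

**Definition 3.** A tuple over $\Omega$ is a *possible answer* at $\tau$ for $(D,t)$ if it belongs to $Q(D\cup U,\tau)$ for some $t$-update $U$.

The next lemma restates these notions in the form we use. Part (c) is essentially Proposition 1 of Ronca et al. (2018a).

**Lemma 1.**

(a) $d$ is a valid delay iff, for all datasets $D$ and all $\tau$, deleting the facts after $\tau+d$ leaves $Q(D,\tau)$ unchanged.

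(b) $s$ is a valid window for $d$ iff, for all datasets $D$ and all $\tau$, deleting the facts before $\tau+d-s$ leaves $Q(D,\tau)$ unchanged.

(c) Updates over $\Omega$ suffice in Definition 3. Moreover, $\tau\le t$ is definitive for $(D,t)$ iff the possible answers at $\tau$ are exactly $Q(D,\tau)$.

Our main algorithm needs much less than a valid delay.

**Definition 4.** $Q$ is *prompt* if there is a nondecreasing polynomial $p$ such that, for all $t$ and every $t$-history $D$, every $\tau\le t$ is definitive for $(D,t+p(n))$.

In words, $p(n)$ time points without input settle everything before them. By Lemma 1(a), a query with valid delay $d$ is prompt with $p=d$. If a query is not prompt, then no reasoner has polynomially bounded latency on streams that fall silent, however much computation it is allowed.

**Example 2.** In Example 1, $\mathit{Stays}(x,u)$ is entailed iff there is some $v>u$ with $\mathit{Ask}(v)$ and $\mathit{On}(x,u+1),\dots,\mathit{On}(x,v)$. The query with output $\mathit{Stays}$ therefore has no valid delay, but it is prompt with $p=1$.

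The query with output $\mathit{Pass}$ has valid delay $0$. Indeed, $\mathit{Pass}(\tau)$ requires $\mathit{Ask}(\tau)$, and $\mathit{Ok}(\tau)$ depends on $\mathit{Stays}(x,u)$ only for $u<\tau$. Given $\mathit{Ask}(\tau)$, any witness $v>\tau$ for such a fact can be replaced by $\tau$.

**Definition 5.** A *stream* consists of a rigid dataset $B$ and datasets $S_1,S_2,\dots$, where $S_t$ contains facts with timestamp $t$. Let $D_t=B\cup S_1\cup\dots\cup S_t$. A *reasoner* is given $B$ and reads $S_t$ in step $t$. It is *earliest* if, for each $\tau\ge1$, it outputs $\tau$ and $Q(D_t,\tau)$ in the first step $t\ge\tau$ in which $\tau$ is definitive for $(D_t,t)$, and in no other step.

The objects of a stream are not known in advance. Buffering the output of an earliest reasoner gives the chronologically ordered output of the online algorithm of Ronca et al. (2018a).

The following variant of the standard hardness proof shows that time-invariance alone does not give tractability, and that it cannot be dropped from our results.

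**Proposition 1.**

(a) For some time-invariant query, evaluation and DTP are PSPACE-hard, even when $t=\tau=1$ and all temporal facts have timestamp $1$.

(b) For some query that mentions a time point, every delay and window is valid and evaluation is PSPACE-hard.

## 4 Complexity of Stream Reasoning

### 4.1 Possible Answers

We first turn the query into a Horn program whose clauses connect only adjacent time points.

We may assume that each rule has at most one time variable. Otherwise, take a time variable that is not in the head, and replace the body atoms containing it by one atom over a fresh rigid predicate. The arguments of this atom are the object variables of the replaced atoms, and a new rule derives it from them.

Fix a domain $\Omega$ and the set $B$ of rigid input facts. Let $\rho$ be the largest $|k|$ in a time term $t+k$ of the query. The set $V$ of *symbols* contains

- $\langle P,\mathbf a,k\rangle$ for each temporal predicate $P$, tuple $\mathbf a$ over $\Omega$ and $|k|\le\rho$, and
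- $\langle R,\mathbf a\rangle$ for each rigid predicate $R$ and tuple $\mathbf a$ over $\Omega$.

Let $m=|V|$, so that $m\le\mathrm{poly}(n)$. For each symbol $v$ and *position* $u\in\mathbb Z$ there is a propositional atom $v@u$. It *denotes* the fact $P(\mathbf a,u+k)$ or $R(\mathbf a)$, respectively. For $X\subseteq V$, we write $X@u=\{v@u\mid v\in X\}$.

**Definition 6.** The *slice* $\Gamma_u$ consists of the following clauses:

1. both implications between $v@(u-1)$ and $w@u$, whenever these denote the same fact;
2. each rule with its object variables instantiated over $\Omega$, with $P(\mathbf a,t+k)$ replaced by $\langle P,\mathbf a,k\rangle@u$ and $R(\mathbf a)$ by $\langle R,\mathbf a\rangle@u$;
3. the unit clause $\langle R,\mathbf a\rangle@u$ for each $R(\mathbf a)\in B$.

The slices have size $\mathrm{poly}(n)$ and are shifts of one another. Let $E$ be the set of symbols $\langle P,\mathbf a,0\rangle$ with $P$ extensional. An *input* is a function $I:\mathbb Z\to2^E$. We put
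$$H_I(a,c]=\bigcup_{a<u\le c}\bigl(\Gamma_u\cup I(u)@u\bigr),$$
allowing infinite endpoints. This program mentions only positions in $[a,c]$. We write $H_I$ for the union over all $u$.

The clauses of type 1 make all atoms denoting the same fact equivalent. The other clauses of $H_I$ express exactly the ground rules and input facts. Hence $\mathrm{lm}(H_I)$ contains an atom iff the fact it denotes follows from $\Pi_Q$, $B$ and the facts described by $I$.

We will often cut a Horn program at a position $c$. The *operator* of a program $L$ at $c$ maps $X\subseteq V$ to $\{v\mid L\cup X@c\models v@c\}$.

**Lemma 2.** Let $L$ mention only positions $\le c$, and $R$ only positions $\ge c$. Let $f$ and $g$ be their operators at $c$, and let $Y=\{v\mid L\cup R\models v@c\}$.

(a) $\mathrm{lm}(L\cup R)$ agrees with $\mathrm{lm}(L\cup Y@c)$ on positions $\le c$, and with $\mathrm{lm}(R\cup Y@c)$ on positions $\ge c$.

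(b) The sequence $X_0=\emptyset$, $X_{k+1}=g(f(X_k))$ is increasing, and $X_m=Y$.

In particular, each side affects the other only through its operator.

Now let $D$ be a $t$-history with rigid part $B$ and temporal facts in $[1,t]$. Its *saturated input* $I_t$ is empty for $u\le0$, describes the facts of $D$ for $1\le u\le t$, and equals $E$ for $u>t$. We abbreviate $H_{I_t}$ to $H_t$ and put
$$M_t(u)=\{v\mid H_t\models v@u\}.$$
A derivation uses only finitely many input facts after $t$, and these form a $t$-update. By Lemma 1(c), therefore, $\mathbf a$ is a possible answer at $\tau$ iff $\langle P_Q,\mathbf a,0\rangle\in M_t(\tau)$.

The case $t=0$ is special. The input $I_0$ switches once from empty to full, so $M_0$ increases with time and must stabilise quickly on both sides. Every other saturated input lies between two shifts of $I_0$. This gives the key lemma.

**Lemma 3.** Let $\mathit{Lo}=M_0(-m)$ and $\mathit{Hi}=M_0(m)$. For every history as above, $M_t(u)\subseteq\mathit{Hi}$ for all $u$, and
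$$M_t(u)=\mathit{Lo}\ \text{ for } u\le-m,\qquad M_t(u)=\mathit{Hi}\ \text{ for } u\ge t+m.$$

Each infinite end of the timeline can thus be contracted to one position.

**Theorem 1.** Let $Q$ be time-invariant. Given a $t$-history with temporal facts in $[1,t]$, the restriction of $M_t$ to $[-m,t+m]$ is computable in time $\mathrm{poly}(n)(t+1)$. It determines the possible answers at all time points, and hence the actual answers at all definitive time points.

### 4.2 Delay and Window

To evaluate a prompt query, we can append a pause to the data and compute the possible answers. A valid window becomes a valid delay when time is reversed.

**Theorem 2.** Let $Q$ be time-invariant.

(a) DTP for $Q$ is decidable in polynomial time with an oracle for evaluating $Q$.

(b) Evaluation and DTP for $Q$ are in P if $Q$ is prompt, and in particular if $Q$ has a valid delay.

(c) Evaluation and DTP for $Q$ are in P if $Q$ has a valid window for some $d$, whether or not $d$ is a valid delay.

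With both guarantees, the data outside the window can be chosen freely. We choose to repeat the window periodically, which turns the timeline into a cycle.

**Definition 7.** For each temporal predicate $P$, take rigid predicates $P_0,\dots,P_s$, with indices read modulo $s+1$. The Datalog query $Q^{d,s}$ has one rule for each rule of $Q$ and each assignment $\theta$ of residues to its time variables. This rule is obtained by replacing each atom $P(\mathbf x,t+k)$ by $P_{\theta(t)+k}(\mathbf x)$. The output predicate is $(P_Q)_{s-d}$.

The dataset $W(D,\tau)$ contains the rigid facts of $D$, and the fact $P_i(\mathbf a)$ whenever $0\le i\le s$ and $P(\mathbf a,\tau+d-s+i)\in D$.

**Theorem 3.** For time-invariant $Q$, the following are equivalent:

1. $d$ is a valid delay and $s$ is a valid window for $d$;
2. $Q(D,\tau)=Q^{d,s}(W(D,\tau))$ for all datasets $D$ and time points $\tau$.

The offline algorithm of Ronca et al. (2018a) applies precisely to queries with a valid delay and window. For time-invariant queries, each of its steps can therefore be carried out by an ordinary Datalog engine, in time polynomial in the size of the window contents and the rigid data.

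### 4.3 Earliest Output

An earliest reasoner can compare the possible and the actual answers at each time point, and output them when they agree. We maintain the two separately. For now, we assume a known domain $\Omega$ for the part of the stream being processed. The notation $H_t$ and $M_t$ refers to the history $D_t$.

**Possible answers.** Since $I_{t+1}(u)\subseteq I_t(u)$, we have $M_{t+1}(u)\subseteq M_t(u)$ for all $u$. Recomputing $M_t$ in every step takes time quadratic in the length of the stream. Tabulating the operator of the past avoids this, but the table has $2^m$ rows. We store only the $m$ rows currently needed.

Compute $\mathit{Lo}$ and $\mathit{Hi}$ by Theorem 1. For $0\le c\le t$, let
$$L_c=\mathit{Lo}@(-m)\cup H_t(-m,c],\qquad R_{c,t}=H_t(c,t+m]\cup\mathit{Hi}@(t+m).$$
The program $L_c$ is the same for all $t\ge c$. By Lemma 3 and two applications of Lemma 2(a), $\mathrm{lm}(L_c\cup R_{c,t})$ agrees with $M_t$ on $[-m,t+m]$.

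**Definition 8.** A *summary* at $c$ is a Horn program $K$ over positions $\le c$ that is entailed by $L_c$. It is *adequate* at time $t\ge c$ if $K\cup R_{c,t}\models M_t(c)@c$.

If $K$ is adequate, then $\mathrm{lm}(K\cup R_{c,t})$ agrees with $M_t$ at $c$, and hence on $[c,t+m]$ by Lemma 2(a). The program $L_0$ is a summary at $0$ that is always adequate.

Let $K$ be a summary at $c$ that is adequate at $t$, and let $c\le c'\le t$. The procedure $\mathrm{Build}(K,c,c',t)$ moves the summary to $c'$. Let $f$ and $g$ be the operators at $c'$ of $K\cup H_t(c,c']$ and $R_{c',t}$. The procedure computes the sets $X_0,\dots,X_m$ of Lemma 2(b), using $2m$ least-model computations. It returns
$$K'=\Bigl\{\,\bigwedge X_k@c'\to v@c'\ \Bigm|\ 0\le k<m,\ v\in f(X_k)\Bigr\}\quad\text{and}\quad Y=X_m.$$
The *weight* of the call is $\sum_{k=1}^m|X_k|$, which is at most $m^2$. We say that $(K',Y)$ *passes* at a later time $t'$ if $K'\cup R_{c',t'}\models Y@c'$.

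**Lemma 4.** Let $(K',Y)=\mathrm{Build}(K,c,c',t)$ and let $t'>t$.

(a) $K'$ is a summary at $c'$ that is adequate at $t$, and $Y=M_t(c')$.

(b) If $(K',Y)$ passes at $t'$, then $K'$ is adequate at $t'$, and $M_{t'}(u)=M_{t'-1}(u)$ for all $u\le c'$.

(c) If $(K',Y)$ does not pass at $t'$ and $K$ is adequate at $t'$, then $\mathrm{Build}(K,c,c',t')$ has strictly smaller weight than $\mathrm{Build}(K,c,c',t)$.

By part (c), a summary fails at most $m^2$ times while its position and the summary it is built from stay fixed. Stacking summaries multiplies these bounds. We compensate by making each level move $b=2(m^2+1)$ times less often than the level below it.

**Algorithm 1** (step $t$). Let $c_i=b^i\lfloor t/b^i\rfloor$ for $i\ge0$. Each level $i$ with $c_i>0$ holds a pair $(K_i,Y_i)$ for position $c_i$.

1. Find the least $j$ such that either $c_j=0$, or $0<c_j<t$ and $(K_j,Y_j)$ passes at $t$. If $c_j=0$, set $K_j:=L_0$.
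2. For $i=j-1,\dots,0$, set $(K_i,Y_i):=\mathrm{Build}(K_{i+1},c_{i+1},c_i,t)$.
3. Compute $\mathrm{lm}(K_j\cup R_{c_j,t})$ and copy its positions $c_j,\dots,t$ into an array $A$.

**Lemma 5.** After step $t$ of Algorithm 1, $A[u]=M_t(u)$ for $1\le u\le t$. The first $T\ge2$ steps take time $\mathrm{poly}(n)\,T\log T$.

**Actual answers.** For a prompt query, we pretend that the stream will be silent up to a distant horizon and saturated afterwards. Real input then only adds facts, until the horizon has to be moved. For other queries, we pad the data with exponentially many empty slices.

**Lemma 6.** An array holding $Q(D_t,\tau)$ for $1\le\tau\le t$ can be maintained over $T$ steps in total time $\mathrm{poly}(n)\,T$ if $Q$ is prompt, and $\mathrm{poly}(n)\,T+2^{\mathrm{poly}(n)}$ in general.

We now combine the two arrays and drop the assumption that the domain is known.

**Theorem 4.** Let $Q$ be time-invariant. There are reasoners with the following total running times for the first $T\ge2$ steps of any stream, where $n$ is the size of a smallest domain for $D_T$.

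(a) The possible answers at all time points of the stream read so far are maintained in time $\mathrm{poly}(n)\,T\log T$.

(b) If $Q$ is prompt, an earliest reasoner runs in time $\mathrm{poly}(n)\,T\log T$.

(c) For every $Q$, an earliest reasoner runs in time $\mathrm{poly}(n)\,T\log T+2^{\mathrm{poly}(n)}$.

(d) If $d$ is a valid delay, a reasoner that outputs $Q(D_t,t-d)$ in each step $t>d$ runs in time $\mathrm{poly}(n)\,T$.

The reasoner in (b) uses a polynomial $p$ as in Definition 4, but the choice of $p$ does not affect its latency. Any valid delay will do, however far it is from minimal. By Proposition 1(a), the additive term in (c) cannot be polynomial for all queries unless P = PSPACE.

### 4.4 Lower Bounds

The reasoners of Theorem 4 retain the history, and some of their steps revisit all of it. Both features are needed, the second assuming SETH.

**Theorem 5.** Let $Q$ be the query of Example 1 with output $\mathit{Pass}$, which has valid delay $0$. Consider any reasoner that outputs $Q(D_t,t)$ in each step $t$.

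(a) For every $T\ge2$, it holds $\Omega(T)$ bits after step $T$ on some stream with $O(\log T)$ objects.

(b) Unless SETH fails, there is no $\varepsilon>0$ such that each step $t$ takes time $\mathrm{poly}(n)\,t^{1-\varepsilon}$.

## 5 Related Work

Definitive time points, delays and windows for temporal Datalog are due to Ronca et al. (2018a). The idea of filling the future with all facts is also theirs. Their critical query does this, and is then evaluated by a general PSPACE procedure. Lemma 3 shows that, for time-invariant queries, saturation itself removes the hardness. Their polynomial bound for DTP covers connected nonrecursive queries and permits time points in rules, so Theorem 2 does not entirely subsume it.

Ronca et al. (2018b) prove tractability for forward-propagating queries over the nonnegative integers. Ronca et al. (2022) study the design-time decision problems for delays and windows. Forward propagation also underlies stream reasoners for DatalogMTL (Wałęga et al. 2023) and for temporal Datalog with stratified negation (Mantenoglou 2026). Zaniolo (2012) excludes blocking queries by a syntactic condition. Our hypotheses on delays, windows and promptness concern only the answers of the query. Theorem 3 connects them with the design of CQL (Arasu, Babu, and Widom 2006), where a nontemporal query is applied to a window.

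Our possible answers are essentially the hypothetical answers of Cruz-Filipe, Gaspar, and Nunes (2020) without their hypotheses. Those authors observe that the set shrinks over time. Their resolution-based algorithm also returns hypotheses, but its preprocessing need not terminate on recursive programs. Earliest query answering has been studied for automata and MSO queries over finite alphabets (Gauwin, Niehren, and Tison 2009; Gienieczko et al. 2026). Finite-state methods apply to our setting once the objects are fixed, but a direct application is at least exponential in their number.

Several ingredients of our proofs have precedents. Chomicki (1990) uses the quick stabilisation of increasing sequences to obtain tractability for inflationary temporal rules. Here, monotonicity in time comes from the input and holds for all time-invariant programs. Bounding a monotone system by two extreme runs is familiar from Propp and Wilson (1996). The weight in Lemma 4 plays the role of the monotone levels of Even and Shiloach (1981), and the hierarchy in Algorithm 1 resembles that of Bentley and Saxe (1980). Theorem 5(a) adapts the usual counting argument for alternating automata (Chandra, Kozen, and Stockmeyer 1981). Toman (2003) gives a related linear storage bound for temporal logic with future fixpoints.

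## 6 Conclusion and Future Work

For time-invariant temporal Datalog, the semantic conditions that make a query suitable for streams also make it tractable. Promptness suffices for earliest output in amortised time polynomial in the number of objects and logarithmic in the length of the stream. A valid delay together with a valid window reduces the query to plain Datalog.

Our results do not decide whether these conditions hold, and validity of delays and windows remains undecidable (Ronca et al. 2018a). We have not optimised the polynomials, and we do not know whether the factor $\log T$ is necessary. Extensions to dense time and to out-of-order input are also open.

## A Proofs for Section 3

**Proof of Lemma 1.** (a) Every dataset splits uniquely into a $(\tau+d)$-history and a $(\tau+d)$-update, so the condition restates the definition.

(b) Suppose that $s$ is valid. Split the dataset at $t=\tau+d-1$ and apply Definition 2. The deleted facts are those at or before $t-s$, that is, those before $\tau+d-s$. Conversely, if $\tau>t-d$, then all facts at or before $t-s$ lie before $\tau+d-s$. If deleting all facts before $\tau+d-s$ preserves the answers, then by monotonicity so does deleting some of them.

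(c) Let $o\in\Omega$ be an object that does not occur in $\Pi_Q\cup D$. Let $h$ fix $\Omega$ and send all other objects to $o$. Applying $h$ to a derivation shows that $\mathbf a\in Q(D\cup U,\tau)$ implies $h(\mathbf a)\in Q(D\cup h(U),\tau)$. This proves the first claim.

If $\tau$ is definitive, the possible answers are clearly $Q(D,\tau)$. Otherwise, take $\mathbf a\in Q(D\cup U,\tau)\setminus Q(D,\tau)$. Then $h(\mathbf a)$ is a possible answer. It either equals $\mathbf a$ or contains $o$, and in both cases it is not in $Q(D,\tau)$. ∎

**Proof of Proposition 1.** Fix a deterministic Turing machine that decides a PSPACE-complete language within the space occupied by its input. Write its configurations on a circular tape with a boundary symbol, attaching the state to the scanned symbol. The next content of a cell is then a function $\delta$ of the contents of that cell and its two neighbours.

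The rigid facts $\mathit{Init}_\alpha(x)$ describe the initial configuration, and $\mathit{Nbr}(x,y,z)$ lists each cell $y$ with its neighbours. The query has output $\mathit{Acc}$ and the following rules, for all cell contents $\alpha,\beta,\gamma$:

$$
\begin{aligned}
\mathit{Start}(t)\land\mathit{Init}_\alpha(x)&\to C_\alpha(x,t)\\
\mathit{Nbr}(x,y,z)\land C_\alpha(x,t)\land C_\beta(y,t)\land C_\gamma(z,t)&\to C_{\delta(\alpha,\beta,\gamma)}(y,t+1)\\
C_\alpha(x,t)&\to\mathit{Acc}(t)\qquad\text{if }\alpha\text{ is accepting}\\
\mathit{Acc}(t+1)&\to\mathit{Acc}(t)\\
\mathit{Stop}(t)&\to\mathit{Acc}(t).
\end{aligned}
$$

Let $\mathit{Start}(1)$ be the only temporal fact. Then $\mathit{Acc}(1)$ is entailed iff the machine accepts. The update $\{\mathit{Stop}(2)\}$ always yields $\mathit{Acc}(1)$, so time point $1$ is definitive iff the machine accepts. This proves (a).

For (b), delete the last rule and replace the first by $\mathit{Init}_\alpha(x)\to C_\alpha(x,0)$. Evaluation remains hard. No temporal EDB predicate is left, so every delay and window is valid. ∎

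## B Proofs for Section 4.1

**Proof of Lemma 2.** Suppose that $f(X)=g(X)=X$. Then $\mathrm{lm}(L\cup X@c)$ and $\mathrm{lm}(R\cup X@c)$ both have exactly $X$ at position $c$. Their union is therefore a model of $L\cup R$, and so $Y\subseteq X$.

The set $Y$ itself satisfies $f(Y)=g(Y)=Y$. For $X=Y$, the union above consists of consequences of $L\cup R$, so it is the least model. This proves (a).

Both operators are monotone, and each maps a set to a superset. Hence $X_k\subseteq f(X_k)\subseteq X_{k+1}\subseteq Y$ for all $k$. Since $|V|=m$, the sequence is constant from $X_m$ onwards. Thus $X_m$ is a fixed point of both operators, which gives $Y\subseteq X_m$. ∎

**Proof of Lemma 3.** We have $I_0(u-1)\subseteq I_0(u)$ for all $u$. Least models commute with shifts and are monotone in the input, so $M_0(u-1)\subseteq M_0(u)$ for all $u$.

For $u\ge0$, the programs $H_0(u,\infty)$ are shifts of one another. By Lemma 2(a), there is thus a single function $F$ with $M_0(u+1)=F(M_0(u))$ for all $u\ge0$. Two consecutive sets in the chain $M_0(0)\subseteq\dots\subseteq M_0(m+1)$ must be equal, and from there on the sequence is constant. Hence $M_0(u)=\mathit{Hi}$ for $u\ge m$, and $M_0(u)\subseteq\mathit{Hi}$ for all $u$.

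For $u\le0$, the programs $H_0(-\infty,u]$ are also shifts of one another. So $M_0(u-1)$ is a fixed function of $M_0(u)$ for these $u$. The same argument, applied to the decreasing chain, gives $M_0(u)=\mathit{Lo}$ for $u\le-m$.

Finally, $I_0(u-t)\subseteq I_t(u)\subseteq I_0(u)$ for all $u$, and therefore
$$M_0(u-t)\subseteq M_t(u)\subseteq M_0(u)\subseteq\mathit{Hi}.$$
The sets $M_0(u-t)$ and $M_0(u)$ both equal $\mathit{Lo}$ if $u\le-m$, and both equal $\mathit{Hi}$ if $u\ge t+m$. ∎

**Proof of Theorem 1.** Let $\kappa$ send each integer to the nearest point of $[-m,t+m]$. Let $G(D,t)$ be the image of $H_t$ under the renaming $v@u\mapsto v@\kappa(u)$. All slices with $u\le-m$, together with their inputs, have the same image. So do all those with $u>t+m$. Hence $G(D,t)$ is finite and can be constructed in time $\mathrm{poly}(n)(t+1)$.

The renaming maps derivations to derivations, so $\mathrm{lm}(G(D,t))$ contains the restriction of $M_t$ to $[-m,t+m]$. Conversely, Lemma 3 gives $M_t(u)=M_t(\kappa(u))$ for all $u$, so this restriction satisfies every clause of $G(D,t)$. It is therefore the least model, and forward chaining computes it in linear time.

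The possible answers at $\tau$ can be read from position $\kappa(\tau)$. The claim about definitive time points follows from Lemma 1(c). ∎

## C Proofs for Section 4.2

**Proof of Theorem 2.** Shift the instance so that all its time points are positive. Under unary coding, they remain polynomially bounded.

(a) Compute the possible answers at $\tau$ by Theorem 1, and ask the oracle whether each is an actual answer. By Lemma 1(c), this decides DTP.

(b) Given $D$ and $\tau$, let $t$ be the maximum of $\tau$ and the time points in $D$. Then $\tau$ is definitive for $(D,t+p(n))$, so Theorem 1 computes $Q(D,\tau)$ in polynomial time. DTP is in P by (a).

(c) Obtain $Q'$ from $Q$ by replacing each time term $t+k$ by $t-k$. Obtain $D'$ from $D$ by negating all timestamps. Then $Q'(D',-\tau)=Q(D,\tau)$. By Lemma 1(b), this set is unchanged if we delete the facts of $D'$ after $-\tau+s-d$. By Lemma 1(a) and monotonicity, $\max(0,s-d)$ is a valid delay for $Q'$. So $Q$ can be evaluated in polynomial time by applying (b) to $Q'$, and DTP for $Q$ is in P by (a). ∎

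**Proof of Theorem 3.** The dataset $W(D,\tau)$ depends only on the rigid facts and the facts in $[\tau+d-s,\tau+d]$. Hence condition 2 implies condition 1 by Lemma 1.

Now assume condition 1. After a shift, we may take $\tau=s-d$, so that this interval is $[0,s]$. Let $D^\circ$ be the possibly infinite set containing the rigid facts of $D$, and $P(\mathbf a,u)$ whenever $P(\mathbf a,u\bmod(s+1))\in D$.

The sets $D$ and $D^\circ$ have the same rigid facts and the same facts in $[0,s]$. By Lemma 1(a) and (b), every finite subset of $D^\circ$ that contains these common facts has exactly the answers $Q(D,\tau)$ at $\tau$. Since derivations are finite, so does $D^\circ$.

It remains to show that the answers over $D^\circ$ at $\tau$ are $Q^{d,s}(W(D,\tau))$. Reducing timestamps modulo $s+1$ turns a derivation from $\Pi_Q\cup D^\circ$ into a derivation for $Q^{d,s}$ over $W(D,\tau)$. This gives one inclusion.

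For the other, we prove two statements by simultaneous induction on derivations for $Q^{d,s}$:

- if $P_i(\mathbf a)$ is derived, then $\Pi_Q\cup D^\circ\models P(\mathbf a,u)$ for all $u\equiv i\pmod{s+1}$;
- every derived fact over an originally rigid predicate is entailed by $\Pi_Q\cup D^\circ$.

Both hold for input facts by the definition of $D^\circ$. Consider an application of a rule obtained with the assignment $\theta$. If the original head is temporal, give its time variable the value that makes the head timestamp $u$. This value has the residue prescribed by $\theta$. Give all other time variables arbitrary values with their prescribed residues. The body of this instance of the original rule is entailed by the induction hypothesis, and hence so is its head. ∎

## D Proofs for Section 4.3

Write $g_{c,t}$ for the operator of $R_{c,t}$ at $c$.

**Lemma 7.** If $c\le t$ and $X\subseteq\mathit{Hi}$, then $g_{c,t+1}(X)\subseteq g_{c,t}(X)$.

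*Proof.* We have $M_0(m)=M_0(m+1)=\mathit{Hi}$, and $M_0$ satisfies $\Gamma_{m+1}\cup E@(m+1)$. So assigning $\mathit{Hi}$ to positions $u-1$ and $u$ satisfies $\Gamma_u\cup E@u$, for every $u$.

It follows that $N=\mathrm{lm}(R_{c,t}\cup X@c)$ contains only symbols of $\mathit{Hi}$, and hence has exactly $\mathit{Hi}$ at position $t+m$. Also $H_{t+1}(c,t+m]\subseteq H_t(c,t+m]$. Therefore $N\cup\mathit{Hi}@(t+m+1)$ is a model of $R_{c,t+1}\cup X@c$. This model has $g_{c,t}(X)$ at position $c$, which proves the claim. ∎

**Proof of Lemma 4.** (a) The two programs used by Build have union $K\cup R_{c,t}$. By Lemma 2(b) and the adequacy of $K$, we get $Y=M_t(c')$. Each clause of $K'$ is entailed by $K\cup H_t(c,c']$, and hence by $L_{c'}$. From $X_k@c'$, the program $K'$ derives $f(X_k)@c'$, and $R_{c',t}$ then derives $X_{k+1}@c'$. By induction, $K'\cup R_{c',t}\models Y@c'$.

(b) Since $L_{c'}\models K'$ and the pair passes,
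$$Y\subseteq M_{t'}(c')\subseteq M_{t'-1}(c')\subseteq M_t(c')=Y.$$
All these sets are thus equal, and $K'$ is adequate at $t'$. The programs $H_{t'}(-\infty,c']$ and $H_{t'-1}(-\infty,c']$ coincide because $c'\le t'-1$. By Lemma 2(a), the two models agree on all positions up to $c'$.

(c) Let $X'_0,\dots,X'_m$ be the sets computed by the second call. Both calls use the same operator $f$. By (a) and Lemma 3, $f(X_k)\subseteq Y\subseteq\mathit{Hi}$. If $X'_k\subseteq X_k$, then monotonicity and Lemma 7 give
$$X'_{k+1}=g_{c',t'}(f(X'_k))\subseteq g_{c',t'}(f(X_k))\subseteq g_{c',t}(f(X_k))=X_{k+1}.$$
Hence $X'_k\subseteq X_k$ for all $k$. If the weights were equal, the two sequences would be equal, and the second call would return $(K',Y)$ again. By (a), applied to that call, the pair would pass at $t'$. This is a contradiction. ∎

**Proof of Lemma 5.** *Correctness.* We use induction on $t$. If $c_i$ changes in step $t$, then $c_0=\dots=c_i=t$. In that case $j>i$, and level $i$ is built in this step. So any pair tested in line 1 was built in an earlier step, at its current position.

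The summary $K_j$ is adequate at $t$, either because it is $L_0$ or by Lemma 4(b). By Lemma 4(a), every call in line 2 therefore starts from an adequate summary. By adequacy, line 3 writes the correct values on $[c_j,t]$. If $c_j>0$, the entries before $c_j$ remain correct by Lemma 4(b).

*Number of builds.* Let $N_i$ be the number of times level $i$ is built in the first $T$ steps. A level is built only when $c_i>0$, so $N_i=0$ if $b^i>T$.

Call a build of level $i$ a *repair* if $c_i<t$ and $j=i+1$. In any other build, either $b^i$ divides $t$, or level $i+1$ is built in the same step. So at most $T/b^i+N_{i+1}$ builds are not repairs, and the first build of level $i$ is among these.

Consider a repair in step $t$, and let $t_0$ be the step of the previous build of level $i$. Then $c_i\le t_0<t$, so $c_i$ and $c_{i+1}$ are the same in both steps. Both calls also start from the same summary $K_{i+1}$. If $c_{i+1}=0$, this summary is $L_0$. Otherwise, note that every build of level $i+1$ is followed by a build of level $i$ in the same step, so none has occurred after step $t_0$.

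In step $t$, the summary $K_{i+1}$ is adequate and $(K_i,Y_i)$ has failed its test. By Lemma 4(c), the repair has smaller weight than the previous build. Weights lie in $\{0,\dots,m^2\}$, so level $i$ has at most $m^2$ consecutive repairs. Since $m^2+1=b/2$,
$$N_i\le\frac b2\left(\frac T{b^i}+N_{i+1}\right).$$
Downward induction on $i$ now gives $N_i\le bT/b^i$. Indeed, if $N_{i+1}\le T/b^i$, then the right-hand side is at most $bT/b^i$.

*Running time.* Computing $\mathit{Lo}$ and $\mathit{Hi}$ takes time $\mathrm{poly}(n)$. All summaries used have size $\mathrm{poly}(n)$, and $t-c_i<b^i$. Testing level $i$ therefore takes time $\mathrm{poly}(n)\,b^i$, and building it takes time $\mathrm{poly}(n)\,b^{i+1}$. A step that selects $j$, including line 3, thus takes time $\mathrm{poly}(n)\,b^j$.

Since $c_0=t$, we always have $j\ge1$. Charge the step to its build of level $j-1$. The total is at most
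$$\sum_{i:\ b^i\le T}N_i\,\mathrm{poly}(n)\,b^{i+1}\ \le\ \mathrm{poly}(n)\,b^2\,T\,(1+\log_bT),$$
and $b\le\mathrm{poly}(n)$. ∎

**Proof of Lemma 6.** *Prompt queries.* Phase $k\ge0$ consists of the steps $t$ with $2^{k-1}<t\le2^k$. During this phase, let $h=2^k+p(n)$ and regard $D_t$ as an $h$-history. Every $\tau\le t$ is definitive for $(D_t,h)$, because every $h$-update is a $(t+p(n))$-update. Thus $Q(D_t,\tau)$ can be read from the least model of the program $G(D_t,h)$ in the proof of Theorem 1.

Within a phase, this program only gains unit clauses. We construct it at the start of the phase and resume forward chaining in each step. The phase then costs $\mathrm{poly}(n)(2^k+p(n))$. Summing over $k\le\lceil\log_2T\rceil$ gives $\mathrm{poly}(n)\,T$.

*Arbitrary queries.* Let $e_k$ be the operator at $0$ of $\Gamma_1\cup\dots\cup\Gamma_k$. Then $e_k(X)\subseteq e_{k+1}(X)$ for all $X$. Apply Lemma 2 at position $1$ to $\Gamma_1\cup X@0$ and $\Gamma_2\cup\dots\cup\Gamma_{k+1}$. The second program has operator $e_k$, so $e_{k+1}$ is obtained from $e_k$ by a transformation independent of $k$.

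The sum $\sum_X|e_k(X)|$ is at most $\Delta=m2^m$, so the sequence of operators is constant from $e_\Delta$ onwards. Since derivations are finite, $e_\Delta$ is the operator of $\bigcup_{u>0}\Gamma_u$. The same argument applies to the slices on the left of position $0$.

Let $J_t$ be the input that describes $D_t$ on $[1,t]$ and is empty elsewhere. By Lemma 2, applied at $0$ and at $t$, the programs $H_{J_t}$ and $H_{J_t}(-\Delta,t+\Delta]$ have the same least model on $[0,t]$. The second program only grows with $t$, so resumed forward chaining takes total time $\mathrm{poly}(n)(T+\Delta)$. ∎

**Proof of Theorem 4.** Suppose first that the domain is known. Part (a) is Lemma 5. Part (d) follows from Lemma 6, since a valid delay implies promptness.

For (b) and (c), run the algorithms of both lemmas. At the end of step $t$, compare the possible and actual answers at $t$ and at every positive time point whose entry in either array was written during the step. Output those time points at which the two sets agree and which have not been output before. By Lemma 1(c), this is an earliest reasoner. The comparisons add a factor of at most $\mathrm{poly}(n)$.

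If the domain is not known, store the stream, and let $\Omega$ consist of the objects of the query, those seen so far, and one reserved object. When a step introduces new objects, enlarge $\Omega$ and replay the earlier steps without output, keeping the record of the time points already output. Then process the current step. There are at most $n$ such restarts, and each run obeys the bound for $T$ steps and $n$ objects. ∎

## E Proofs for Section 4.4

**Proof of Theorem 5.** Let $A_1,\dots,A_T$ and $X$ be subsets of a set $O$ of $\ell$ objects. Consider the stream consisting of

- $\mathit{Start}(1)$;
- for $1\le u\le T$, the facts $\mathit{On}(x,u)$ for $x\in O$ and $\mathit{Saw}(x,u)$ for $x\in A_u$;
- $\mathit{Ask}(T+1)$, and $\mathit{On}(x,T+1)$ for $x\in X$.

For $1\le u\le T$, the fact $\mathit{Stays}(x,u)$ is entailed iff $x\in X$. Hence $\mathit{Pass}(T+1)$ is entailed iff $X$ meets every $A_u$. The first $T$ steps do not depend on $X$.

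(a) Let $\ell=2\lceil\log_2T\rceil$, and choose distinct sets $C_1,\dots,C_T\subseteq O$ of size $\ell/2$. Given $w\in\{0,1\}^T$, let $A_u=C_u$ if $w_u=0$, and $A_u=O$ otherwise. The set $X=O\setminus C_i$ meets $O$ and every $C_u$ with $u\ne i$, and it misses $C_i$. For this $X$, the fact $\mathit{Pass}(T+1)$ is thus entailed iff $w_i=1$. The $2^T$ words $w$ must therefore lead to different memory states after step $T$, and one of these states takes $\Omega(T)$ bits.

(b) The Orthogonal Vectors problem asks, for two families of $T$ subsets of an $\ell$-element set, whether some member of the first is disjoint from some member of the second. Under SETH, it cannot be solved in time $\mathrm{poly}(\ell)\,T^{2-\varepsilon}$ for any $\varepsilon>0$ (Williams 2005).

Suppose that the reasoner takes time $\mathrm{poly}(n)\,t^{1-\varepsilon}$ in step $t$, where we may assume $\varepsilon<1$. Run it for $T$ steps with the first family as $A_1,\dots,A_T$. For each $X$ in the second family, run step $T+1$ while logging all memory writes, read the answer, and undo the writes. Some answer is negative iff there is a disjoint pair. This solves Orthogonal Vectors in time $\mathrm{poly}(\ell)\,T^{2-\varepsilon}$, contradicting SETH. ∎
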